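# Graphs with the Same Feedback Vertex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when two graphs on a common vertex set have the same feedback vertex sets. This happens exactly when, after their bridges are deleted, one can be turned into the other by rewiring edge cuts of size two. In particular, a 3-edge-connected graph is determined by its feedback vertex sets. The result is a vertex analogue of Whitney's 2-isomorphism theorem. Its proof gives polynomial-time algorithms for testing equivalence and for building a graph from the unordered vertex sets of its chordless cycles. It also shows that the feedback vertex sets of any 3-edge-connected graph of order $n$ can be *taught* with $O(n^2)$ examples, which is optimal. By contrast, *learning* them with membership queries and graph hypotheses can require $2^{n/4}-1$ rounds.

## 1 Introduction and Preliminaries

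Evans, Fellows, Clark and Wallis [EFCW94] introduced a model in which a Learner tries to identify the special vertex sets of a graph held by a Teacher. The Learner succeeds by producing an *equivalent* graph, meaning one with the same special sets, and the Teacher is assumed to recognize equivalence on sight. For vertex covers and independent sets this is harmless, since equivalent graphs are equal. The next concept proposed in [EFCW94] is that of a *feedback vertex set*, a set of vertices meeting every cycle.

*For this concept it is not clear what the Learner is being asked to find, or whether the Teacher can tell when it has been found.* A feedback vertex set does not see the order of the vertices on a cycle, so all $(n-1)!/2$ cycles through $n$ given vertices are equivalent. Moreover, a graph can have exponentially many minimal feedback vertex sets and exponentially many chordless cycles. We therefore ask: when do two graphs have the same feedback vertex sets?

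For sets of edges the corresponding question has a classical answer.

*Theorem 1.1* [Whi33]. A bijection between the edge sets of two graphs without isolated vertices preserves cycles in both directions if and only if it arises from twists at pairs of vertices and from splitting or joining at single vertices.

We cannot apply this theorem, because we are given no correspondence between edges. It turns out that such a correspondence always exists, and that only a very restricted kind of twist is needed.

*Definition.* All graphs are simple and have vertex set $V=\{1,\dots,n\}$. An *edge cut* is the set of all edges between $X$ and $V-X$, where $\emptyset\ne X\ne V$. Suppose that such a cut consists of two edges $ab$ and $cd$ with four distinct ends, where $a,c\in X$. A *switch* replaces these edges by $ad$ and $cb$. We write $G^\circ$ for $G$ with its bridges deleted.

*Theorem 1.2* The following are equivalent.

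(1) $G$ and $H$ have the same feedback vertex sets.

(2) $H^\circ$ is obtained from $G^\circ$ by a sequence of switches.

(3) Some bijection $E(G^\circ)\to E(H^\circ)$ carries the cycles of $G$ onto the cycles of $H$ and preserves the vertex set of every cycle.

Thus the feedback vertex sets determine the cycle matroid of $G^\circ$, and the number of cycles with any prescribed vertex set. Call $G$ *determined* if no other graph on $V$ has the same feedback vertex sets.

*Theorem 1.3* A graph is determined if and only if none of its edge cuts is a matching with at most two edges (the empty matching included). In particular, every 3-edge-connected graph is determined.

Section 2 proves these theorems by an algorithm, which lets the Teacher answer equivalence queries in polynomial time. Section 3 reconstructs a graph from its chordless cycles. Sections 4 and 5 treat learning and teaching. The lower bound of Section 4 answers open problem (2) of [EFCW94] negatively for the model in which hypotheses are graphs.

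The closest earlier question known to us is the *cycle matching problem* of Vijayaraghavan [Vij10], which asks whether two graphs have the same vertex sets of cycles, chordless or not. On its face that condition is stronger than (1), and Theorem 1.2 shows that the two coincide. Reconstruction from the vertex sets of connected subgraphs is studied in [BCE+23] and [KLP24]. When queries are sets of *edges*, graphic matroids [Sey81] and switch networks [RS90] can be recovered in polynomial time. Section 4 shows that vertex queries behave quite differently.

We use the following terms throughout. A set $U\subseteq V$ is *cyclic* in $G$ if $G[U]$ contains a cycle, and *acyclic* otherwise. So $V-U$ is a feedback vertex set exactly when $U$ is acyclic. Two graphs *agree* on $U$ if it is cyclic in both or in neither, and they are *equivalent* if they agree on every set.

A *hole* is the vertex set of a chordless cycle, triangles included. The holes are the minimal cyclic sets, so two graphs are equivalent exactly when they have the same holes. Every edge that is not a bridge lies in a hole, namely the vertex set of a shortest cycle through it.

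The Learner, who knows $V$, has two kinds of query, and each query is one *round*.

(1) A *membership query* asks whether a given set is a feedback vertex set of the Teacher's graph $G$.

(2) An *equivalence query* presents a graph $H$. The Teacher either confirms that $H$ is equivalent to $G$ or returns a set that is a feedback vertex set of exactly one of them.

By taking complements, we describe queries and examples in terms of cyclic sets.

## 2 Comparing Feedback Vertex Sets

The idea is to recover as much as possible of the order of the vertices on one hole, using paths attached to it. Fix a graph $G$, a hole $C$, and an edge $e$ of $G[C]$. Order $C$ along the path $G[C]-e$, and write $[x,y]$ for the intervals in this order.

A *cycle on $C$* is any cycle $\Gamma$ with vertex set $C$, not necessarily a subgraph of $G$. We say that $\Gamma$ *respects* $[x,y]$ if it contains a path with ends $x,y$ and vertex set $[x,y]$. Every one-vertex interval is respected.

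*Lemma 2.1* If $\Gamma$ respects two intervals that meet, then it respects their union.

*Proof.* Unless one contains the other, the intervals are $[x,y]$ and $[x',y']$ with $x<x'\le y<y'$. List the vertices of $\Gamma$ in cyclic order from $x$, in the direction that makes $[x,y]$ an initial part of the list. The path on $[x',y']$ avoids $x$, so it is a consecutive part of the list. It meets the initial part and also contains a vertex beyond it. Hence the union is an initial part, and its last vertex is an end of the second path lying outside $[x,y]$. This end must be $y'$. □

The next lemma draws conclusions about adjacency from information about cyclic sets alone.

*Lemma 2.2* Let $C$ and $D$ be distinct holes of a graph $H$. Put $S=C\cap D$ and $Q=D-C$, and suppose $|S|\ge2$.

(a) $H[S]$ is a path if $|Q|=1$. It is also a path if there are $q\in Q$ and $P$, with $S\subseteq P\subseteq C$, such that $H[P]$ is connected and $P\cup(Q-q)$ is acyclic.

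(b) Suppose that $H[S]$ is a path and $x\in S$. If some $R\subseteq C\cup D$ with $|R\cap S|\le2$ is cyclic while $R-x$ is acyclic, then $x$ is an end of $H[S]$.

*Proof.* (a) The components of $H[S]$ and $H[Q]$ are paths that alternate around the cycle $H[D]$. So it suffices to show that $H[Q]$ is connected, which is clear if $|Q|=1$. In the other case, each component of $H[Q]$ sends two edges to $S\subseteq P$, and therefore forms a cyclic set together with $P$. Hence each component contains $q$.

(b) The vertex $x$ lies on a cycle of $H[R]$, so it has two neighbors in $R$. If $x$ were an inner vertex of $H[S]$, its two neighbors in $S$ would be its only neighbors in $C\cup D$. This would give $|R\cap S|\ge3$. □

For a connected subgraph $W$ of $G-C$ with a neighbor in $C$, let $\operatorname{span}(W)$ be the smallest interval containing all its neighbors in $C$. An *ear* is an induced path $Q$ of $G-C$, possibly a single vertex, whose ends have neighbors in $C$ and whose inner vertices have none. We identify an ear with its vertex set.

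*Lemma 2.3* For each ear $Q$ one can compute in polynomial time a list of $O(|Q|+|\operatorname{span}(Q)|)$ sets with the following property. If $C$ is a hole of $H$, and $H$ agrees with $G$ on the list, then $H[C]$ respects $\operatorname{span}(Q)$.

*Proof.* There are three steps.

(1) *Testing a sector.* Suppose that $Q$ is a single vertex, or that its two ends have disjoint spans. Then no vertex of $C$ has two neighbors in $Q$. Let $N$ be the set of neighbors of $Q$ in $C$, and suppose $|N|\ge2$. The vertices of $N$ cut the cycle $G[C]$ into $|N|$ paths, whose vertex sets we call *sectors*.

Let $S\ne C$ be a sector with ends $x,y$ such that $D=S\cup Q$ is a hole of $G$. To *test* $S$, first list $D$ and the sets $D-v$ for $v\in D$. This forces $D$ to be a hole of $H$.

If $|S|\ge3$, then for each $v\in\{x,y\}$ let $S_v$ be the other sector ending at $v$, and also list $R_v=S_v\cup Q$ and $R_v-v$. The set $S_v$ misses the inner vertices of $S$, so it induces a path in $G$. This path is joined to $Q$ by exactly two edges, one at each of its ends. Thus $R_v$ is cyclic, $R_v-v$ is acyclic, and $R_v\cap S\subseteq\{x,y\}$. By Lemma 2.2(b),

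$$\text{if } H[S] \text{ is a path, then its ends are } x \text{ and } y. \tag{$*$}$$

This is trivially true when $|S|=2$. The test uses at most $|S|+|Q|+5$ sets.

For consecutive members $x<y$ of $N$, let $S(x,y)=[x,y]$, unless $[x,y]=C$. In that case let $S(x,y)=\{x,y\}$, the sector formed by $e$. Either way, if $S(x,y)$ induces a path in $H$ with ends $x,y$, then $H[C]$ respects $[x,y]$. (In the exceptional case, use the other path of $H[C]$ between $x$ and $y$.)

(2) *The ear is a single vertex.* If it has only one neighbor in $C$, there is nothing to do. Otherwise every sector other than $C$ forms a hole with $Q$, and we test $S(x,y)$ for all consecutive $x<y$ in $N$. Lemma 2.2(a) and $(*)$ show that each $[x,y]$ is respected. By Lemma 2.1, so is $\operatorname{span}(Q)$. The list has size $O(|\operatorname{span}(Q)|)$.

(3) *The ear has ends $z\ne z'$.* Start with the lists from (2) for $z$ and for $z'$, so that both of their spans are respected. If these spans meet, Lemma 2.1 finishes the proof. Otherwise we may write
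$$\operatorname{span}(z)=[w,x],\qquad \operatorname{span}(z')=[y,w'],\qquad x<y .$$
Let $S=S(x,y)$. Then $S\cup Q$ is a hole of $G$, and we test $S$.

Next we choose a set $P$ with $S\subseteq P\subsetneq C$.

• If $w=x$, let $P=C-c$ for any $c\in C-S$.

• If $w\ne x$, let $P=C-([w,x]-x)$. As $H[C]$ respects $[w,x]$, the deleted set forms a subpath of $H[C]$.

In both cases $H[P]$ is connected. In $G$, the sets $P$ and $Q-z'$ induce paths, and $xz$ is the only edge between them. So $P\cup(Q-z')$ is acyclic in $G$, and we add it to the list. Now Lemma 2.2(a) and $(*)$ show that $[x,y]$ is respected. By Lemma 2.1, so is $[w,w']=\operatorname{span}(Q)$. □

Call an edge of $G[C]-e$ *covered* if both of its ends lie in the span of one component of $G-C$.

*Lemma 2.4* One can compute in polynomial time a collection $\mathcal Q$ of ears whose spans contain exactly the covered edges, and for which
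$$\sum_{Q\in\mathcal Q}\bigl(|Q|+|\operatorname{span}(Q)|\bigr)=O(n).$$

*Proof.* Let $W$ be a component of $G-C$ with span $[x,y]$, where $x<y$. Take a shortest path in $W$ from a neighbor of $x$ to a neighbor of $y$. Cut it into ears at those inner vertices that have neighbors in $C$. The spans of these ears lie in $[x,y]$. Consecutive spans meet, the first contains $x$, and the last contains $y$. So together they contain every edge of $[x,y]$.

Doing this for all $W$ gives ears with $\sum|Q|\le2n$. Let $\mathcal Q$ be a minimal subcollection whose spans still contain all covered edges. Among three intervals sharing an edge, one is contained in the union of the other two. Hence no edge lies in three of the remaining spans. Each remaining span contains an edge, so $\sum|\operatorname{span}(Q)|\le4n$. □

Our next lemma uses the familiar ring structure of edge cuts of size two (compare [DKL76]).

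*Lemma 2.5* Let $\Gamma$ be a cycle on $C$ that respects the spans of all ears in $\mathcal Q$. Then a sequence of switches, computable in polynomial time, transforms $G$ into a graph $G-\Sigma+\Sigma'$, where $e\in\Sigma\subseteq E(G[C])$ and $\Sigma'\subseteq E(\Gamma)$.

*Proof.* Let $\Sigma$ consist of $e$ and the uncovered edges of $G[C]-e$. Deleting $\Sigma$ from $G[C]$ leaves intervals $I_1,\dots,I_s$. Each is a single vertex or the union of a chain of intersecting spans, so $\Gamma$ respects each by Lemma 2.1. Let $\Sigma'$ consist of the $s$ edges of $\Gamma$ outside the corresponding paths. These edges link the ends of $I_1,\dots,I_s$ into a ring, in some order and with some orientations. If $s=1$, then $\Sigma'=\Sigma=\{e\}$ and we are done.

Suppose $s\ge2$. No component of $G-C$ has neighbors in two different intervals $I_j$. Let $X_j$ consist of $I_j$ and all components of $G-C$ attached to it. Since $C$ is a hole, the only edges leaving the sets $X_j$ are those of $\Sigma$, which join these sets in a ring.

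Any proper run of consecutive sets in this ring is therefore one side of an edge cut of size two. Switching the cut reverses the run. (If the two edges share an end, reversal leaves the graph unchanged, and no switch is needed.) Keep $X_1$ fixed and fill the other positions in turn. One reversal brings the desired set into position, and at most one more corrects its orientation. This replaces $\Sigma$ by $\Sigma'$. □

*Corollary 2.6* For each edge $e$ of $G$ that is not a bridge, one can compute in polynomial time a list of $O(n)$ sets with the following property. If $H$ agrees with $G$ on the list, then switches transform $G$ into a graph $G'$ with
$$E(G')-E(H)\subseteq \bigl(E(G)-E(H)\bigr)-\{e\}.$$

*Proof.* Choose a hole $C$ containing $e$. List $C$ and the sets $C-c$, which forces $C$ to be a hole of $H$. Add the lists of Lemma 2.3 for the ears of Lemma 2.4, and apply Lemma 2.5 with $\Gamma=H[C]$. □

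*Proof of Theorem 1.2.* Consider a switch, and map $ab$ to $ad$ and $cd$ to $cb$. A cycle uses both edges of the cut or neither. If it uses both, the rest of it is a path from $a$ to $c$ inside $X$ and a path from $b$ to $d$ outside $X$. The same two paths form a cycle with the two new edges. Since switches are reversible, (2) implies (3). Clearly (3) implies (1).

For the remaining implication we give an algorithm that either finds the switches in (2) or finds a set on which $G$ and $H$ disagree. Replace $G$ and $H$ by $G^\circ$ and $H^\circ$. While $G$ has an edge $e$ outside $H$, compute the list of Corollary 2.6. If the graphs disagree on a listed set, output that set. Otherwise replace $G$ by $G'$, which has no bridges and has the same cyclic sets as $G$. Each iteration decreases $|E(G)-E(H)|$.

When the loop ends, $G$ is a subgraph of $H$. If $G=H$, we have (2). Otherwise take a hole of $H$ containing an edge outside $G$. In $G$ this set induces a proper subgraph of a cycle, so the graphs disagree on it. □

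*Proof of Theorem 1.3.* Given an empty edge cut, we can add a bridge. Given a cut of size one, we can delete it. Given a matching cut of size two, we can switch it. Each operation produces a different equivalent graph.

Conversely, suppose that $G$ has no such cut. Then $G$ is connected, has no bridges, and admits no switch. By Theorem 1.2, any equivalent $H$ has $H^\circ=G$. Since $H^\circ$ is connected, $H$ has no bridges, and so $H=G$. □

*Theorem 2.7* An equivalence query for feedback vertex sets can be answered in polynomial time, with a counterexample when there is one.

*Proof.* Use the algorithm in the proof of Theorem 1.2, which has at most $\binom n2$ iterations. □

Two very similar problems are hard.

*Theorem 2.8* Given $G$ and $H$, it is coNP-complete to decide (a) whether every feedback vertex set of $G$ is one of $H$, and (b) whether the same vertex sets meet all odd cycles in $G$ and in $H$.

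*Proof.* Both problems clearly lie in coNP.

(a) Given a 3-CNF formula with $m$ clauses, let $L_i$ be a set of three vertices representing the literals of clause $i$. Add vertices $z,w_1,\dots,w_{m+1}$.

• In $H$, join each vertex of $L_i$ to $w_i$ and $w_{i+1}$, and join $z$ to $w_1$ and $w_{m+1}$.

• In $G$, make each $L_i\cup\{w_i\}$ a clique, join $z$ to all literal vertices, and join complementary literals.

A cycle of $H$ avoiding $z$ contains some $w_i$ and two vertices of $L_i$, so its vertex set is cyclic in $G$. A cycle of $H$ through $z$ contains all the $w_i$ and one literal from each clause. Its vertex set is acyclic in $G$ exactly when no two of these literals are complementary. Hence some set is acyclic in $G$ and cyclic in $H$ if and only if the formula is satisfiable.

(b) It is NP-complete to decide whether two given nonadjacent vertices $a,b$ of a graph $J$ are joined by an induced path of odd length [Bie91]. Form $G$ by adding to $J$ a vertex adjacent to $a$ and $b$, and form $H$ by adding the same vertex with no edges. The minimal sets inducing a nonbipartite graph are the holes of odd size. These are the same in $G$ and $H$ exactly when there is no such path. □

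## 3 Reconstructing a Graph from Its Holes

A *realization* of a family $\mathcal C$ of subsets of $V$ is a graph whose family of holes is $\mathcal C$. No order is given on the members of $\mathcal C$, and orders chosen for different members must fit together. We show that they can be chosen greedily.

We use two known algorithms. First, given a family of subsets of a set $C$, one can find in polynomial time a cycle on $C$ in which each subset is connected, if there is one. This is the circular ones problem [Tuc71], [BL76]. Second, the holes of a graph can be listed in time polynomial in $n$ and their number [FGR+14].

*Theorem 3.1* In time polynomial in $n$ and $|\mathcal C|$ one can decide whether $\mathcal C$ has a realization, and construct one if it does.

*Proof.* Suppose first that a realization exists. The cyclic sets are those containing a member of $\mathcal C$, so we can recognize them.

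For each $C\in\mathcal C$ we compute a family $\mathcal A(C)$, which initially consists of the sets $C-c$. For every other $D\in\mathcal C$, put $S=C\cap D$ and $Q=D-C$. If $|S|\ge2$, the following rules are available, and we apply all rules until nothing changes.

• Add $S$ if $|Q|=1$, or if $P\cup(Q-q)$ is acyclic for some $q\in Q$ and some $P\in\mathcal A(C)$ containing $S$.

• If $S\in\mathcal A(C)$, add $S-x$ whenever $x\in S$ and some $R\in\mathcal C$ satisfies $x\in R\subseteq C\cup D$ and $|R\cap S|\le2$.

At most $(n+1)|\mathcal C|$ sets are added. By Lemma 2.2, every member of $\mathcal A(C)$ is connected in every realization.

*Claim:* Let $G$ be any realization, and let $\Gamma$ be a cycle on $C$ in which every member of $\mathcal A(C)$ is connected. Then, for every choice of $e$, the cycle $\Gamma$ respects the span of every ear of $C$ in $G$.

To prove this, we follow the proof of Lemma 2.3. Let $S$ be a sector with ends $x,y$ as in step (1), and suppose $S\in\mathcal A(C)$. If $|S|\ge3$, then each $R_v$ contains a hole through $v$, so the second rule puts $S-x$ and $S-y$ in $\mathcal A(C)$. Hence, whatever its size, $S$ is the vertex set of a path of $\Gamma$ with ends $x,y$. In view of Lemma 2.1, it remains to check that the sectors tested in steps (2) and (3) belong to $\mathcal A(C)$.

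By the first rule, $\mathcal A(C)$ contains every sector other than $C$ of a single vertex. This handles step (2). For step (3) it suffices, again by the first rule, to show that $P\in\mathcal A(C)$. This is clear if $P$ has the form $C-c$. Otherwise $P=S_0-w$, where
$$S_0=(C-[w,x])\cup\{w,x\}\ne C$$
is a sector of the single vertex $z$, with ends $w$ and $x$. As $S_0$ also contains $y$, it has at least three vertices. So $S_0-w\in\mathcal A(C)$ by the previous paragraph, and the claim follows.

Now start with an edgeless graph $F$ and process the sets $C\in\mathcal C$ in any order. For each, find a cycle $\Gamma$ on $C$ that contains the edges of $F[C]$ and in which all members of $\mathcal A(C)$ are connected. This is an instance of the circular ones problem. Add the edges of $\Gamma$ to $F$.

We show that $F$ always remains a subgraph of some realization $G$. If this holds before $C$ is processed, then $G[C]$ is a valid choice, so some $\Gamma$ is found. While $G[C]$ has an edge $e$ outside $\Gamma$, apply the claim and Lemma 2.5. Each application yields another realization, changes only edges inside $C$, and reduces the number of edges of $G[C]$ outside $\Gamma$. Eventually $G[C]=\Gamma$, and then $G$ contains the enlarged $F$.

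At the end, every member of $\mathcal C$ is cyclic in $F$, and $F$ is a subgraph of a realization. So $F$ is itself a realization.

On an arbitrary input, run the same procedure and reject if some $\Gamma$ does not exist. Otherwise list the holes of $F$, rejecting if the time bound for $|\mathcal C|$ holes is exceeded. Accept if the list is $\mathcal C$. □

## 4 Learning Feedback Vertex Sets

A switch cannot be detected until some other part of the graph reconnects the two sides of its cut. We exploit this by placing many switches in a ring.

Let $n=4m$ with $m\ge3$, and read indices $i\in\{1,\dots,m\}$ cyclically. Partition $V$ into pairs $A_i=\{a_i^0,a_i^1\}$ and $B_i=\{b_i^0,b_i^1\}$, and put $V_i=A_i\cup B_i$. For $\sigma\in\{0,1\}^m$, let $G_\sigma$ be the graph in which each $V_i$ is a clique and $V_i$ is joined to $V_{i+1}$ by the *link*
$$\bigl\{\,b_i^{\,j}\,a_{i+1}^{\,j\oplus\sigma_i} : j=0,1\,\bigr\}.$$
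This graph is 4-regular. It is also 3-edge-connected, since an edge cut either splits a clique or contains two links. By Theorem 1.3, distinct $\sigma$ give inequivalent graphs.

*Lemma 4.1* Suppose that $U$ has at most two vertices in each $V_i$. Then there is at most one $\sigma$ for which some cycle of $G_\sigma[U]$ uses exactly one edge of some link.

*Proof.* Any two links form an edge cut, and a cycle meets an edge cut in an even number of edges. So such a cycle uses exactly one edge of every link. Thus $U$ meets every $A_i$ and every $B_i$, necessarily in a single vertex. Its vertices in $B_i$ and $A_{i+1}$ are adjacent, and this determines $\sigma_i$. □

The following adversary argument uses the standard device of answering according to a concept outside the class; see [Ang90] and [HPRW96].

*Theorem 4.2* Learning feedback vertex sets by equivalence and membership queries requires at least $2^{n/4}-1$ rounds when $n=4m\ge12$. This holds even if the Learner knows that the graph is 4-regular and 3-edge-connected.

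*Proof.* Call a set *heavy* if it contains three vertices of some $V_i$, or all four vertices of some $B_i\cup A_{i+1}$. Heavy sets are cyclic in every $G_\sigma$. A cycle whose vertex set is not heavy must use some link, and cannot use both edges of that link. By Lemma 4.1, a set that is not heavy is therefore cyclic in at most one $G_\sigma$.

No graph $H$ has exactly the heavy sets as its cyclic sets. In such a graph each $V_i$ would be a clique, and there would be an edge between $B_i$ and $A_{i+1}$ for each $i$. Choose one such edge for each $i$. Their ends form a cyclic set that is not heavy, a contradiction.

The Teacher now answers as though "cyclic" meant "heavy". By the previous paragraph, every hypothesis has a counterexample under this rule. Each answer, to either kind of query, classifies a single set, and is wrong for at most one $\sigma$. After fewer than $2^m-1$ rounds, all the answers are correct for two inequivalent graphs $G_\sigma$. So the Learner cannot have finished. □

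The theorem places no limit on the Learner's computation. It does use the requirement that hypotheses be graphs, and it gives no bound for the *extended* equivalence queries of [EFCW94], where hypotheses are circuits.

## 5 Teaching Feedback Vertex Sets

As in [GK91] and [EFCW94], a list of examples *teaches* $G$ if every graph that agrees with $G$ on the list is equivalent to $G$. Vertex covers and independent sets can be taught with $O(n^2)$ examples [EFCW94]. The same bound holds here for all determined graphs, including the graphs $G_\sigma$ that are hard to learn.

*Theorem 5.1* The feedback vertex sets of a determined graph can be taught with $O(n^2)$ examples, computable in polynomial time. For $n\ge3$, the complete graph requires at least $\binom n2/3$ examples.

*Proof.* By Theorem 1.3, a determined graph $G$ is connected, has no bridges, and admits no switch. Choose a spanning tree $T$, and present the lists of Corollary 2.6 for its $n-1$ edges. Since $G'=G$ in that corollary, every graph $H$ agreeing with $G$ on these $O(n^2)$ sets contains $T$.

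For each pair $uv\notin E(T)$, let $W$ be the vertex set of the path in $T$ from $u$ to $v$. Present one more example: the vertex set $P_{uv}$ of a shortest path from $u$ to $v$ in $G[W]-uv$.

We show by induction on distance in $T$ that $G$ and $H$ have the same edges. All pairs in $W$ other than $uv$ are closer in $T$ than $u$ and $v$, so $G[W]-uv=H[W]-uv$. In either graph, then, $P_{uv}$ induces a path on at least three vertices, together with $uv$ if that edge is present. The example $P_{uv}$ therefore decides whether it is present.

For the lower bound, $K_n$ and $K_n-uv$ disagree exactly on the triples containing $u$ and $v$. Each triple serves only three pairs. □

Some hypothesis on small edge cuts is necessary.

*Theorem 5.2* For $n=4m\ge12$ there is a 2-connected graph whose feedback vertex sets require at least $2^{n/4-1}$ examples to teach.

*Proof.* For each $\sigma$ with $\sigma_m=0$, let $J_\sigma$ be $G_\sigma$ with the link from $V_m$ to $V_1$ deleted. These graphs are 2-connected, and they differ from one another by switches at the remaining links. Let $J$ be any one of them.

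Put $H_\sigma=J_\sigma+b_m^0a_1^0$. This graph has no bridges and has one more edge than $J$, so it is not equivalent to $J$ by Theorem 1.2. A list that teaches $J$ must therefore contain a set $U$ on which $J$ and $H_\sigma$ disagree.

Such a set is acyclic in $J_\sigma$ and cyclic in $H_\sigma$. It has at most two vertices in each $V_i$, and $G_\sigma[U]$ has a cycle using exactly one edge of the last link. By Lemma 4.1, $U$ serves only one of the $2^{m-1}$ choices of $\sigma$. □

## 6 Summary and Open Problems

The feedback vertex sets of a graph conceal only its bridges and the wiring of its edge cuts of size two. For 3-edge-connected graphs they conceal nothing, and a Teacher can demonstrate this with $O(n^2)$ examples. Yet a Learner who must propose graphs may need exponentially many rounds to reach the same conclusion. We close with some questions suggested by these results.

(1) Can a graph be reconstructed in polynomial time from the list of its minimal feedback vertex sets, rather than from the list of its holes?

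(2) Is there a constant $k$ such that every $k$-connected graph is determined by the vertex sets that induce planar subgraphs? What happens for other minor-closed classes?

(3) By Theorem 2.8(b), the odd-cycle analogue of Theorem 1.2 cannot consist of polynomially many efficiently checkable operations unless NP = coNP. Does high connectivity restore a simple answer?

(4) Which graphs, beyond the determined ones, can be taught with polynomially many examples?
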